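\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\bmdefine{\Bx}{x}
\bmdefine{\By}{y}
\bmdefine{\Bz}{z}
\newcommand{\R}{{\cal R}}
\DeclareMathOperator{\supp}{supp}

\title{Markov Bases for Common Diagonal Effect in Decomposable Models
for Multi-way Contingency Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several raters classify the same subjects, or one classification is
repeated over time, the diagonal cells of the resulting multi-way table
often need a parameter of their own. For two-way tables Hara, Takemura and
Yoshida found a Markov basis for the model with one such parameter, and they
left the higher dimensional problem open. We solve it for every decomposable
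model, with any number of variables and levels. Moves of degree at most four
suffice. For an $I\times\dots\times I$ table with $I\ge3$, the Markov degree
is exactly four if the variables form at most three independent groups and
exactly three otherwise. More generally, we give an explicit Markov basis of
degree at most six for the common effect of any set of cells which meets each
marginal cell at most once. The bound six is attained by stratified agreement
tables. We also determine how the degree grows when the diagonal carries
several parameters.
\end{abstract}

\section{Introduction}

This paper concerns conditional tests for diagonal effects in multi-way
contingency tables. The standard example is a table of ratings by $d$
observers, in which the diagonal records the unanimous ratings.
\citet{tanner-young} described such data by adding agreement parameters to a
log-linear model, and \citet{rapallo} applied algebraic exact tests to models
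of this kind. Multi-way tables tend to be sparse, which makes exact tests
especially desirable. The method of \citet{diaconis-sturmfels} carries them
out by a random walk on the tables with the observed sufficient statistic. It
requires a Markov basis, that is, a set of moves which makes the walk
irreducible.

Without diagonal parameters, every decomposable model has a Markov basis of
degree two (\citet{dobra}). This can fail once the sum over a set $S$ of
cells is also fixed. For two-way tables \citet{subtable} determined the sets
$S$ for which degree two is still enough, and \citet{ohsugi-hibi} found
quadratic Gr\"obner bases for these sets. When $S$ is the diagonal of a
two-way table, \citet{diagonal} proved that six types of moves, of degree at
most four, form a Markov basis. They noted that their proof covers every $S$
with no two cells in the same row or column, and they posed the extension to
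higher dimensional tables as an open problem. Their theorem was later extended
by \citet{ogawa-takemura} to diagonal blocks and to several diagonal
parameters, again for two-way tables. \citet{hara-sei-takemura} glued two-way
bases together to treat diagonal effects of pairs of variables along a chain.
An effect which involves all the variables at once does not split in this way.

Here we solve the diagonal sum problem for all decomposable models. We allow
any set $S$ with no two cells in the same marginal cell, which is the
multi-way form of the condition of \citet{diagonal}. Theorem \ref{thm:main}
gives an explicit Markov basis of degree at most six, and six is best
possible. For the diagonal itself Theorem \ref{thm:diag} lowers the bound to
four, and to three if there are at least four independent groups of variables.
These values are exact, and the case $d=2$ gives back the theorem of
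\citet{diagonal}. In higher dimensions it matters that the effect is common.
With two diagonal parameters for $d\ge3$ independent raters and at least three
categories, the Markov degree is $d+1$ (Theorem \ref{thm:several}).

Like \citet{diagonal}, we first connect the tables having the same frequencies
on $S$ and then change these frequencies. A general form of this scheme is
the lifting procedure of \citet{rauh-sullivant}. In two dimensions the first
step is a result of \citet{aoki-takemura} on structural zeros, and we prove
its analogue for decomposable models. For the second step we describe the
possible frequencies on $S$ exactly by linear inequalities. Both steps rest on
counting the components of the part of a junction tree on which two cells
disagree.

Section \ref{sec:models} defines the models. Section \ref{sec:prelim} fixes
notation for Markov bases and treats the structural zero problem. The Markov
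bases are derived in Section \ref{sec:MB}, and the examples of Section
\ref{sec:examples} show that their degrees cannot be lowered. Section
\ref{sec:remarks} contains some further remarks.

\section{Decomposable models and the common diagonal effect model for
multi-way contingency tables}
\label{sec:models}

Let $V=\{1,\dots,d\}$ be a set of variables, each with finitely many levels.
A cell is a vector $v=(v_1,\dots,v_d)$ of levels, and $v_C$ is its restriction
to $C\subset V$. A table $\Bx=\{x(v)\}$ is an array of nonnegative integers.
We also regard it as a list of $n=\sum_v x(v)$ observations, and we say that
$\Bx$ contains $v$ if $x(v)>0$. The table with the single observation $v$ is
written $[v]$. The $C$-marginal table is given by
$x_C(v_C)=\sum_{w:\,w_C=v_C}x(w)$.

Let $C_1,\dots,C_m$, $m\ge2$, be subsets of $V$ which cover $V$ and none of
which contains another. We assume that they generate a \emph{decomposable}
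model. This means that they are the vertices of a tree $T$, called a junction
tree, in which the sets containing any given variable form a subtree
(\citet{lauritzen}). The \emph{separator} of an edge $e=\{C,C'\}$ is
$D_e=C\cap C'$, and it may be empty. Deleting the edges with empty separators
splits $T$ into $\kappa\ge1$ subtrees. Accordingly $V$ splits into $\kappa$
\emph{groups}, which are mutually independent under the decomposable model.

For a set $S$ of cells we consider the model
\begin{equation}
\label{eq:model}
\log p(v)=\sum_{h=1}^m \lambda_h(v_{C_h})+\gamma\,1_S(v).
\end{equation}
Its sufficient statistic consists of the marginal tables
$x_{C_1},\dots,x_{C_m}$, which we call the \emph{margins}, and the sum
$x_S=\sum_{s\in S}x(s)$. We call $S$ \emph{scattered} if
\[
s_{C_h}\ne t_{C_h}\qquad\text{for all distinct $s,t\in S$ and all $h$}.
\]
We call $S$ \emph{diagonal} if any two of its cells differ in every variable.
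After relabeling the levels, a diagonal set consists of cells of the form
$(i,\dots,i)$. Every diagonal set is scattered. The following are typical
cases of (\ref{eq:model}).

\begin{itemize}
\item Agreement of $d$ raters: $C_h=\{h\}$ and $S=\{(i,\dots,i)\}$. Here
$\kappa=d$. For $d=2$ this is the model of \citet{diagonal}.
\item A Markov chain with an excess of subjects who never change state:
$C_h=\{h,h+1\}$ and $S=\{(i,\dots,i)\}$. Here $\kappa=1$.
\item Two raters in several strata, with the same agreement parameter in each
stratum: $C_1=\{1,3\}$, $C_2=\{2,3\}$ and $S=\{(i,i,k)\}$. This set is
scattered but not diagonal.
\end{itemize}

In Sections \ref{sec:prelim}--\ref{sec:examples} the set $S$ is always
scattered.

\section{Preliminaries on Markov bases}
\label{sec:prelim}

A \emph{fiber} is the set of all tables with a given sufficient statistic. A
\emph{move} is an integer array whose sufficient statistic is zero, and its
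\emph{degree} is the sum of its positive entries. A finite set of moves is a
\emph{Markov basis} if any two tables of a fiber can be joined within the
fiber by adding and subtracting moves of the set. The \emph{Markov degree} is
the least $k$ such that the moves of degree at most $k$ form a Markov basis.

For two cells $u,v$, let $F(u,v)$ be the subgraph of $T$ formed by the
vertices $C$ with $u_C\ne v_C$ and the edges $e$ with $u_{D_e}\ne v_{D_e}$.
It is a forest. Let $c(u,v)$ be the number of its components, so that
$c(u,v)=0$ only if $u=v$. The number of components of a forest is the number
of vertices minus the number of edges. Hence for every cell $s$ the quantity
\begin{equation}
\label{eq:K}
K_s=\sum_v x(v)\,c(s,v)
=\sum_{h}\bigl(n-x_{C_h}(s_{C_h})\bigr)-\sum_e\bigl(n-x_{D_e}(s_{D_e})\bigr)
\end{equation}
depends only on the margins of $\Bx$. The resulting inequality
$x(s)\ge n-K_s$ is the lower bound of \citet{dobra-fienberg}.

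If $u_j\ne v_j$, then the vertices of $T$ containing the variable $j$ all lie
in one component of $F(u,v)$, and we assign $j$ to that component. Suppose
that $c(u,v)\ge2$ and choose a component $K$. Exchanging between $u$ and $v$
the levels of the variables assigned to $K$ gives cells $u',v'$ with
\begin{equation}
\label{eq:swap}
(u'_C,v'_C)=
\begin{cases}
(v_C,u_C) & \text{for the vertices $C$ of $K$},\\
(u_C,v_C) & \text{for the other vertices $C$ of $T$}.
\end{cases}
\end{equation}
We call $[u']+[v']-[u]-[v]$ the \emph{swap} of $u$ and $v$ along $K$. It
preserves the margins. Since $F(u',v')=F(u,v)$, its negative is also a swap.
Swaps are a variant of the primitive moves of \citet{dobra}.

\begin{lemma}
\label{lem:out}
Let $s\in S$ and let $v$ be any cell with $c(s,v)\ge2$. Then both cells
produced by a swap of $s$ and $v$ lie outside $S$.
\end{lemma}

\begin{proof}
Take one vertex in the chosen component and one in another component. By
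(\ref{eq:swap}), each new cell agrees with $s$ on one of these vertices and
differs from $s$ on the other. The only cell of $S$ which agrees with $s$ on a
vertex of $T$ is $s$ itself.
\end{proof}

Our moves are built from the following three sets of arrays.
\begin{itemize}
\item $\R_1$: the swaps of a cell in $S$ and a cell outside $S$.
\item $\R_2$: the swaps of two cells in $S$.
\item $\R_3$: the sums $\Bz+\Bz'$, where $\Bz\in\R_2$ and $\Bz'$ is a swap of
a cell in $S$ and one of the two cells produced by $\Bz$.
\end{itemize}
By Lemma \ref{lem:out}, an element of $\R_k$ removes $k$ observations from $S$
and puts none into $S$. Elements of $\R_1$ and $\R_2$ have degree two, and
elements of $\R_3$ have degree three.

The first two types of moves vanish on $S$.
\begin{itemize}
\item Type I (degree 2): a swap whose four cells lie outside $S$.
\item Type II (degree at most 3): $\Bz-\Bz'$, where $\Bz,\Bz'\in\R_1$ remove
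the same cell of $S$.
\end{itemize}
They solve the problem in which the cells of $S$ are structural zeros. As in
the usual proof for decomposable models, we assemble a prescribed cell along
the junction tree. The identity (\ref{eq:K}) lets us repair any step which
enters $S$.

\begin{lemma}
\label{lem:zero}
Two tables with the same margins and the same frequency in every cell of $S$
are connected by moves of Types I and II.
\end{lemma}

\begin{proof}
After removing the observations in $S$ we may assume that the two tables
$\Bx,\By$ vanish on $S$. Let $\By$ contain $u$. By induction on $n$ it is
enough to connect $\Bx$ to a table containing $u$.

There is an edge $\{C,C'\}$ of $T$ such that no cell of $S$ agrees with $u$ on
$C\cup C'$. Otherwise each edge would have such a cell. Since $S$ is
scattered, edges with a common vertex would have the same cell, and this would
give $u\in S$. Renumber the vertices so that this edge is $\{C_1,C_2\}$ and
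$C_1,\dots,C_h$ span a subtree $T_h$ for every $h$. Put
$U_h=C_1\cup\dots\cup C_h$.

Because the margins are equal, $\Bx$ contains a cell which agrees with $u$ on
$U_1$. Suppose that, for some $1\le h<m$, it contains a cell $v$ which agrees
with $u$ on $U_h$, but no cell which does so on $U_{h+1}$. We show that one
move produces such a cell. Repeating this proves the lemma.

The table $\Bx$ contains a cell $w$ which agrees with $u$ on $C_{h+1}$. The
cells $v$ and $w$ differ on $C_{h+1}$ and on some vertex of $T_h$. They agree
on the separator of the edge joining $C_{h+1}$ to $T_h$. Thus $c(v,w)\ge2$,
and the component of $F(v,w)$ containing $C_{h+1}$ is disjoint from $T_h$.
Swap $v$ and $w$ along this component, and call the resulting table $\Bx'$.
The new cell $v'$ agrees with $u$ on $U_{h+1}$, so $v'\notin S$. If also
$w'\notin S$, the swap is a move of Type I and we are done.

Suppose that $w'=s\in S$. Then $\Bx=\Bx'+\Bz'$, where $\Bz'\in\R_1$ removes
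$s$. It suffices to find $\Bz\in\R_1$ which removes $s$ from $\Bx'$ and leaves
a cell agreeing with $u$ on $U_{h+1}$, because $\Bx'+\Bz$ is then obtained
from $\Bx$ by the move $\Bz-\Bz'$ of Type II.

If one of the $n-2$ untouched observations, say $v''$, has $c(s,v'')\ge2$, we
take a swap of $s$ and $v''$. Otherwise we evaluate (\ref{eq:K}) on $\Bx'$ and
on $\By$, and get
\[
c(s,v')+n-2=K_s\ge c(s,u)+n-1 .
\]
Hence $c(s,v')>c(s,u)\ge1$. The forests $F(s,v')$ and $F(s,u)$ have the same
intersection with $T_{h+1}$. A nonempty intersection of two subtrees is
connected, so the two forests have equally many components meeting $T_{h+1}$.
Therefore some component of $F(s,v')$ is disjoint from $T_{h+1}$. The swap of
$s$ and $v'$ along it does not change $v'$ on $U_{h+1}$, and we take this swap
as $\Bz$.
\end{proof}

\section{A Markov basis for the multi-way common diagonal effect model}
\label{sec:MB}

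Four more types of moves are needed to change the frequencies on $S$.
\begin{itemize}
\item Type III (degree at most 4): $\Bz-\Bz'$, where $\Bz,\Bz'\in\R_1$ remove
different cells of $S$.
\item Type IV (degree at most 4): $\Bz-\Bz'$, where $\Bz,\Bz'\in\R_2$.
\item Type V (degree at most 6): $\Bz-\Bz'-\Bz''$, where $\Bz\in\R_2$ and
$\Bz',\Bz''\in\R_1$.
\item Type VI (degree at most 6): $\Bz-\Bz'$, where $\Bz,\Bz'\in\R_3$.
\end{itemize}
Each of them preserves the margins and $x_S$. Our main result is the
following.

\begin{theorem}
\label{thm:main}
For every decomposable model and every scattered set $S$, the moves of Types
I--VI are a Markov basis for the model (\ref{eq:model}). In particular its
Markov degree is at most six.
\end{theorem}

To prove it we determine which frequencies on $S$ are possible. Fix the
margins of some table, and put $a_s=\min_h x_{C_h}(s_{C_h})$ for $s\in S$. The
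\emph{deficiency} of a table $\Bx$ with these margins is the vector
$\delta\in\mathbb Z^S$ given by $\delta_s=a_s-x(s)$. It satisfies
$0\le\delta\le a$, where vectors are compared entrywise. We write
$|\delta|=\sum_s\delta_s$, and $e_s$ for the unit vectors.

Some table has deficiency $0$. To see this, subtract the margins of
$\sum_s a_s[s]$ from the given margins. Each marginal cell is decreased for at
most one $s$, so the results are nonnegative. They are still consistent on
every separator. We obtain a table with these reduced margins by matching,
along each edge of $T$, marginal observations with the same value on the
separator. Adding $\sum_s a_s[s]$ to it gives the required table.

For distinct $s,t\in S$ put $b_{st}=b_{ts}=c(s,t)-1\ge0$, and put $b_{ss}=0$.
By (\ref{eq:K}), a table $\Bx$ with deficiency $\delta$ satisfies
\begin{equation}
\label{eq:slack}
\sum_{v\notin S}x(v)\bigl(c(s,v)-1\bigr)
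=K_s-n+x(s)-\sum_{t\in S}b_{st}\,x(t)=\sigma_s(\delta),
\end{equation}
where
\[
\sigma_s(\delta)=\sigma_s(0)-\delta_s+\sum_{t\in S}b_{st}\delta_t
\]
and the constant $\sigma_s(0)$ depends only on the margins. Every term on the
left of (\ref{eq:slack}) is nonnegative. So all deficiencies belong to
\[
P=\{\delta\in\mathbb Z^S\mid 0\le\delta\le a,\ \
\sigma_s(\delta)\ge0\text{ for all }s\in S\}.
\]
In particular $0\in P$. We call a vector $e_s+e_t$ with $b_{st}\ge1$ a
\emph{pair}.

\begin{lemma}
\label{lem:P}
Let $\mu\in P$.
\begin{enumerate}
\item[(a)] If $\mu_s<a_s$, then $\mu+e_s\in P$ if and only if
$\sigma_s(\mu)\ge1$.
\item[(b)] Adding a pair $\pi$ decreases none of the $\sigma_r$. Hence
$\mu+\pi\in P$ whenever $\mu+\pi\le a$.
\item[(c)] If $\beta,\beta'\ge0$ have disjoint supports and
$\mu+\beta,\ \mu+\beta'\in P$, then $\mu+\beta+\beta'\in P$.
\item[(d)] If $\mu\le\delta\in P$, then $\delta-\mu=\pi_1+\dots+\pi_p+\rho$,
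where $p\ge0$, the $\pi_i$ are pairs, $\rho\ge0$, and every integer vector
between $\delta-\rho$ and $\delta$ is in $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Adding $e_s$ decreases $\sigma_s$ by one and decreases no other $\sigma_r$.
This gives (a) and (c). Adding the pair $e_s+e_t$ changes $\sigma_s$ and
$\sigma_t$ by $b_{st}-1\ge0$, which gives (b).

For (d), subtract pairs from $\delta-\mu$ as long as the result can be kept
nonnegative, and let $\rho$ be the remainder. Then $\delta-\rho\in P$ by (b),
and $b_{st}=0$ for all $s,t\in\supp\rho$. Let $\delta-\rho\le\nu\le\delta$.
For $s\in\supp\rho$ we have $\sigma_s(\nu)\ge\sigma_s(\delta)\ge0$. For the
other $s$ we have $\sigma_s(\nu)\ge\sigma_s(\delta-\rho)\ge0$.
\end{proof}

\begin{lemma}
\label{lem:lift}
Let $\By$ be any table with deficiency $\mu$.
\begin{enumerate}
\item[(a)] If $\mu+e_s\in P$, then $\By$ contains $s$ and a cell $v\notin S$
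with $c(s,v)\ge2$. Swapping them gives a table with deficiency $\mu+e_s$.
\item[(b)] If $e_s+e_t$ is a pair and $\mu+e_s+e_t\in P$, then $\By$ contains
$s$ and $t$. Swapping them gives a table with deficiency $\mu+e_s+e_t$.
\end{enumerate}
Consequently $P$ is exactly the set of deficiencies of the tables with the
given margins.
\end{lemma}

\begin{proof}
In (a) we have $y(s)=a_s-\mu_s\ge1$ and $\sigma_s(\mu)\ge1$, so $v$ exists by
(\ref{eq:slack}). In (b) we have $y(s),y(t)\ge1$ and $c(s,t)\ge2$. In both
cases Lemma \ref{lem:out} gives the new deficiency. By Lemma \ref{lem:P}(b)
and (d), every point of $P$ is reached from $0$ by steps of these two kinds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Two tables with the given margins are in the same fiber exactly when their
deficiencies have the same sum. For $\delta,\delta'\in P$ write
$\delta\sim\delta'$ if a table with deficiency $\delta$ and a table with
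deficiency $\delta'$ are connected by moves of Types I--VI. By Lemmas
\ref{lem:zero} and \ref{lem:lift} this is an equivalence relation, and it does
not depend on the tables chosen. We prove the following by induction on $h$.
\begin{quote}
If $\mu$, $\delta=\mu+\alpha$ and $\delta'=\mu+\alpha'$ are in $P$, where
$\alpha,\alpha'\ge0$ and $|\alpha|=|\alpha'|=h$, then $\delta\sim\delta'$.
\end{quote}
The theorem is the case $\mu=0$.

There is nothing to prove for $h=0$. Write $\mu<\nu$ if $\mu\le\nu$ and
$\mu\ne\nu$. By the induction hypothesis we may assume that
\begin{equation}
\label{eq:max}
\text{no $\nu\in P$ satisfies $\mu<\nu\le\delta$ and $\nu\le\delta'$.}
\end{equation}
Call $\delta''\in P$ a \emph{bridge} if $|\delta''|=|\delta|$ and
$\delta''\ge\nu,\nu'$ for some $\nu,\nu'\in P$ with $\mu<\nu\le\delta$ and
$\mu<\nu'\le\delta'$. If there is a bridge, then
$\delta\sim\delta''\sim\delta'$ by the induction hypothesis. Let $\By$ be a
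table with deficiency $\mu$.

\medskip\noindent
{\bf Case 1} ($h=1$):
Here $\alpha=e_s$ and $\alpha'=e_{s'}$ with $s\ne s'$. Lemma \ref{lem:lift}
gives $\Bz,\Bz'\in\R_1$ such that $\By+\Bz$ and $\By+\Bz'$ have deficiencies
$\delta$ and $\delta'$. These tables differ by a move of Type III.

\medskip\noindent
{\bf Case 2} ($h=2$):
By Lemma \ref{lem:P}(d), each of $\alpha,\alpha'$ is a pair or can be added to
$\mu$ one unit at a time within $P$. Apply Lemma \ref{lem:lift} starting from
$\By$. If both are pairs, the resulting tables differ by a move of Type IV. If
exactly one is a pair, they differ by a move of Type V. If neither is a pair,
take $s\in\supp\alpha$ and $s'\in\supp\alpha'$. Then $\mu+e_s$ and
$\mu+e_{s'}$ are in $P$, and $s\neq s'$ by (\ref{eq:max}). By Lemma
\ref{lem:P}(c), $\mu+e_s+e_{s'}$ is a bridge.

\medskip\noindent
{\bf Case 3} ($h\ge3$ and some $s$ lies in both $\supp\alpha$ and
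$\supp\alpha'$):
By (\ref{eq:max}) we have $\sigma_s(\mu)=0$. Since $\sigma_s(\delta)\ge0$ and
$\sigma_s(\delta')\ge0$, there are $t\in\supp\alpha$ and $t'\in\supp\alpha'$
such that $\pi=e_s+e_t$ and $\pi'=e_s+e_{t'}$ are pairs. Both $\mu+\pi$ and
$\mu+\pi'$ are in $P$, so (\ref{eq:max}) gives $t'\notin\supp\alpha$. It
follows that $\delta_{t'}=\mu_{t'}<a_{t'}$, and that $\sigma_{t'}$ is at least
$b_{st'}\ge1$ at $\mu+\pi$ and at $\delta$. Hence $\mu+\pi+e_{t'}$ and
$\delta+e_{t'}$ are in $P$. Lemma \ref{lem:P}(d), applied to these two points,
gives
\[
\delta+e_{t'}=(\mu+\pi+e_{t'})+\pi_1+\dots+\pi_p+\rho .
\]
If $\rho\ne0$, take $r\in\supp\rho$. Then $\delta+e_{t'}-e_r$ is in $P$ and
lies above $\mu+\pi$ and $\mu+\pi'$, so it is a bridge. If $\rho=0$, then
$p\ge1$ because $h\ge3$. The vector
\[
\mu+\pi'+\pi_1+\dots+\pi_p=\delta+e_{t'}-e_t
\]
is in $P$ by Lemma \ref{lem:P}(b). It lies above $\mu+\pi_1\le\delta$ and
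$\mu+\pi'\le\delta'$, so it is a bridge.

\medskip\noindent
{\bf Case 4} ($h\ge3$ and the supports of $\alpha$ and $\alpha'$ are
disjoint):
By Lemma \ref{lem:P}(b) and (d), there is $\beta'$ with
$0\le\beta'\le\alpha'$, $|\beta'|=2$ and $\mu+\beta'\in P$. If we find $\beta$
such that
\begin{equation}
\label{eq:beta}
0\le\beta\le\alpha,\qquad|\beta|=h-2,\qquad\mu+\beta\in P,
\end{equation}
then $\mu+\beta+\beta'$ is a bridge by Lemma \ref{lem:P}(c). Write
$\alpha=\pi_1+\dots+\pi_p+\rho$ as in Lemma \ref{lem:P}(d).

\medskip\noindent
{\bf Case 4-1} ($h\ge4$):
If $|\rho|\ge2$, we get $\beta$ by removing two units of $\rho$ from $\alpha$.
If $\rho=0$, we take $\beta=\alpha-\pi_p$. It remains to consider $\rho=e_r$,
and then $p\ge2$. The number $\sigma_r(\delta-e_r)\ge1$ is the sum of
$\sigma_r(\mu)$ and a nonnegative integer contributed by each $\pi_i$. If
$\pi_p$ has the smallest contribution, then
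$\sigma_r(\delta-e_r-\pi_p)\ge1$. By Lemma \ref{lem:P}(a) and (b),
$\beta=\alpha-\pi_p$ satisfies (\ref{eq:beta}).

\medskip\noindent
{\bf Case 4-2} ($h=3$):
If $\sigma_r(\mu)\ge1$ for some $r\in\supp\alpha$, we take $\beta=e_r$. The
same argument applies with $\alpha$ and $\alpha'$ interchanged. So assume that
$\sigma_r(\mu)=0$ on both supports. Then $p\ne0$, and hence
$\alpha=\pi_1+e_r$ for some $r$. Starting from $\By$, realize first $\pi_1$
and then $e_r$ by Lemma \ref{lem:lift}. The second swap uses a cell
$v\notin S$ with $c(r,v)\ge2$. Since $\sigma_r(\mu)=0$, (\ref{eq:slack}) shows
that $\By$ contains no such cell, so $v$ was produced by the first swap. The
sum $\Bz$ of the two swaps is therefore in $\R_3$, and $\By+\Bz$ has
deficiency $\delta$. In the same way some $\Bz'\in\R_3$ gives a table
$\By+\Bz'$ with deficiency $\delta'$. The two tables differ by a move of Type
VI. This completes the induction.
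\end{proof}

If $S$ is diagonal, two of its cells agree on a separator only when the
separator is empty. Hence
\begin{equation}
\label{eq:b}
b_{st}=\kappa-1\qquad\text{for all distinct }s,t\in S,
\end{equation}
and the basis can be made smaller.

\begin{theorem}
\label{thm:diag}
For every decomposable model and every diagonal set $S$, the moves of Types
I--IV are a Markov basis for the model (\ref{eq:model}). If $\kappa\ge4$,
those of degree at most three suffice.
\end{theorem}

\begin{proof}
If $\kappa=1$, then $\R_2$ and $\R_3$ are empty and Theorem \ref{thm:main}
gives the result. Let $\kappa\ge2$, so that $e_s+e_t$ is a pair for all
$s\ne t$. We repeat the preceding induction with the smaller set of moves.
Only Cases 1, 2 and 4-2 use moves directly.

In Case 2, suppose first that $\alpha=e_s+e_t$ and $\alpha'=e_{s'}+e_{t'}$ are
pairs. If they have a common cell, this cell cancels in the move of Type IV,
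which then has degree at most three. If they have none, we use two such moves
and pass through $\mu+e_s+e_{s'}$. Suppose next that $\alpha=e_s+e_t$ is a
pair and $\alpha'$ is not. Then $\alpha'=2e_r$ and $\mu+e_r\in P$, and
$r\ne s,t$ by (\ref{eq:max}). We have just seen that
$\delta\sim\mu+e_s+e_r$, and $\mu+e_s+e_r\sim\delta'$ by the case $h=1$.

In the last part of Case 4-2, take $s'\in\supp\alpha'$ and put
$\delta''=\mu+\pi_1+e_{s'}$. It is in $P$ because
$\sigma_{s'}(\mu+\pi_1)\ge2$. The case $h=1$ gives $\delta\sim\delta''$. The
supports of $\delta''-\mu$ and $\alpha'$ meet, so $\delta''\sim\delta'$ by the
induction hypothesis or by Case 3. Thus Types V and VI are not needed.

Now let $\kappa\ge4$. Degree four can occur only in Case 1, where $\alpha=e_s$
and $\alpha'=e_{s'}$. We claim that $\By$ can be chosen to contain a cell
$v\notin S$ with both $c(s,v)\ge2$ and $c(s',v)\ge2$. Using $v$ in both swaps
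then gives a move of degree at most three.

By Lemma \ref{lem:lift}, $\By$ contains cells $v,w\notin S$ with $c(s,v)\ge2$
and $c(s',w)\ge2$. If neither has the claimed property, then
$c(s',v)=c(s,w)=1$. So $v$ differs from $s'$ on exactly one group of
variables, and $w$ differs from $s$ on exactly one group. On at least
$\kappa-2\ge2$ groups we have both $v=s'$ and $w=s$. Exchange $v$ and $w$ on
one of these groups. This preserves the margins. Each new cell agrees with $s$
on one group and with $s'$ on another, so it lies outside $S$ and the
deficiency is unchanged. The cell which replaces $v$ differs from $s'$ on two
groups and from $s$ on at least $\kappa-2$ groups. This proves the claim.
\end{proof}

The matching lower bounds are given in Example \ref{ex:diag} below. Together
they yield the exact degree.

\begin{corollary}
\label{cor:degree}
Let $S$ be the diagonal of an $I\times\dots\times I$ table with $I\ge3$. For
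every decomposable model with $m\ge2$, the Markov degree of (\ref{eq:model})
is four if $\kappa\le3$ and three if $\kappa\ge4$.
\end{corollary}

We finally allow several diagonal parameters. Let a diagonal set $S$ be
divided into nonempty classes $S_1,\dots,S_N$, and replace $\gamma1_S$ in
(\ref{eq:model}) by $\sum_k\gamma_k1_{S_k}$. Then each of the sums $x_{S_k}$
is fixed. We use one further type of move.
\begin{itemize}
\item Type VII (degree at most $q+2$, for $1\le q\le\kappa-1$):
$([s']+\Bx)-([s]+\Bx')$. Here $s,s',t\in S$ are distinct, $s$ and $s'$ are in
the same class, and $\Bx,\Bx'$ are tables vanishing on $S$ with the margins of
$[s]+q[t]$ and $[s']+q[t]$, respectively.
\end{itemize}

\begin{theorem}
\label{thm:several}
For the model with several diagonal parameters, a Markov basis is given by
the moves of Types I, II and VII and the moves of Type III whose two cells of
$S$ are in the same class. The Markov degree is at most $\max(4,\kappa+1)$. It
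equals $\kappa+1$ if $\kappa\ge3$ and $2\le N<|S|$.
\end{theorem}

\begin{proof}
By (\ref{eq:b}),
$\sigma_s(\delta)=\sigma_s(0)+(\kappa-1)|\delta|-\kappa\delta_s$, and
$|\delta|$ is constant on a fiber. By Lemma \ref{lem:lift}, the deficiencies
occurring in a fiber are therefore the integer points of a box with a
prescribed sum over each class. Such points are connected by transfers of one
unit within a class. In view of Lemma \ref{lem:zero}, it suffices to join
$\delta=\nu+e_s$ and $\delta'=\nu+e_{s'}$ by a move, where
$\delta,\delta'\in P$ and $s\ne s'$ are in the same class.

If $\nu\in P$, Lemma \ref{lem:lift} gives a move of Type III. Otherwise
$\sigma_t(\nu)=-q<0$ for some $t$. We have $t\ne s$ because
$\sigma_s(\nu)=\sigma_s(\delta)+1$, and similarly $t\ne s'$. From
$\sigma_t(\delta)=\kappa-1-q\ge0$ we get $q\le\kappa-1$, and in particular
$\kappa\ge2$. Put $\mu=\nu-qe_t$. Then $\sigma_t(\mu)=0$, that is,
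\[
\mu_t=\sigma_t(0)+(\kappa-1)\sum_{r\ne t}\mu_r .
\]
For $r\ne t$ this gives $\mu_t\ge\mu_r\ge0$, and hence
$\sigma_r(\mu)\ge\mu_t-\mu_r\ge0$. Thus $\mu\in P$.

Let $\By$ have deficiency $\mu$. Since $\sigma_t(\mu+e_s+e_t)=\kappa-2\ge q-1$,
we can go from $\mu$ to $\delta$ within $P$ by adding the pair $e_s+e_t$ and
then adding $e_t$ another $q-1$ times. Realize these steps by Lemma
\ref{lem:lift}. Because $\sigma_t(\mu)=0$, every swap after the first acts on
$t$ and on a cell produced by an earlier swap. The result is therefore
$\By-[s]-q[t]+\Bx$, where $\Bx$ is a table vanishing on $S$. Likewise we get a
table $\By-[s']-q[t]+\Bx'$ with deficiency $\delta'$. Their difference is a
move of Type VII. The lower bound is shown in Example \ref{ex:several}.
\end{proof}

\section{Examples}
\label{sec:examples}

In this section a table is written as the list of its observations. The lower
bounds all use one fact. If a fiber of sample size $n$ splits into two
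nonempty parts, and tables from different parts never contain a common cell,
then every Markov basis has a move of degree $n$.

\begin{example}
\label{ex:two}
Let $d=2$ and let $S$ be the diagonal. We compare our moves with those of
\citet{diagonal}, whose types we mark by a star. Our Types I and II vanish on
$S$, so they can be replaced by Types I$^*$ and II$^*$
(\citet{aoki-takemura}). The proof of Theorem \ref{thm:diag} uses Type IV only
for two pairs with a common cell, and such a move has Type III$^*$.

In Case 1 let $s=(1,1)$ be swapped with $v$ and $s'=(2,2)$ with $w$. If one
cell can serve in both swaps, the move has Type IV$^*$. Otherwise, up to
transposition, $v=(2,j)$, and $w$ is $(1,k)$ or $(k,1)$, where $j,k\ge3$. For
$w=(1,k)$ the move has Type V$^*$ or VI$^*$. For $w=(k,1)$ the cell $(2,1)$
cancels, and the move has Type III$^*$ or IV$^*$. So we recover Theorem 1 of
\citet{diagonal} with its list of moves.
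\end{example}

\begin{example}
\label{ex:diag}
We prove the lower bounds in Corollary \ref{cor:degree}. If every observation
of a table is constant on each group of variables, the margins force the same
property throughout its fiber. Each group can then be treated as one variable.
For $\kappa=2$ and $\kappa=3$, respectively, the tables
\begin{align*}
\{11,12,23,23\}\quad&\text{and}\quad\{22,21,13,13\},\\
\{111,122,212,221\}\quad&\text{and}\quad\{222,211,121,112\}
\end{align*}
form a fiber of two elements with $x_S=1$. The first of these is the move of
Type V$^*$.

For $\kappa=1$ take two leaves of $T$, and in each of them a variable which
belongs to no other vertex. Call these variables $j$ and $k$, and put
$W=V\setminus\{j,k\}$. Every separator is a nonempty subset of $W$, so the
property that all observations are constant on $W$ is again determined by the
margins. Writing such cells as $(v_j,v_W,v_k)$, we find the fiber of two
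elements
\[
\{111,212,122,221\}\quad\text{and}\quad\{112,211,121,222\}.
\]
Hence degree four is needed whenever $\kappa\le3$.

For $\kappa\ge4$ take three diagonal cells and swap any two of them. This
gives tables of one fiber with different frequencies on $S$. A move of degree
two which changes these frequencies would have the form $[t]+[w]-[s]-[v]$,
with distinct $s,t\in S$ and $v\ne t$. But $s_C\ne t_C$ forces $v_C=t_C$ for
every vertex $C$, so that $v=t$. Hence degree three is needed.
\end{example}

\begin{example}
\label{ex:six}
Consider the stratified agreement model of Section \ref{sec:models} with at
least three categories and two strata. Let the first two strata have the
margins of a $3\times3$ permutation matrix, let the others be empty, and let
$x_S=3$. Such a matrix has trace $0$, $1$ or $3$, so the two traces are
$(3,0)$ or $(0,3)$. Tables of the two kinds contain no common cell. The Markov
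degree of this model is therefore exactly six, and Type VI cannot be omitted
from Theorem \ref{thm:main}.

Type V is needed as soon as there are three strata. Let the first stratum be
$\{11,22\}$ or $\{12,21\}$, and let each of the next two be $\{11,23\}$ or
$\{13,21\}$. Only two of these tables have $x_S=2$. Their difference involves
three strata, whereas a move of any other type involves at most two.
\end{example}

\begin{example}
\label{ex:several}
In Theorem \ref{thm:several} let $\kappa\ge3$, let $s,s'\in S_1$ be distinct,
and let $t\in S_2$. Take the margins of $[s]+[s']+(\kappa-1)[t]$, with
$x_{S_1}=1$ and all other class sums zero. The deficiency must be
$e_{s'}+(\kappa-1)e_t$ or $e_s+(\kappa-1)e_t$. Both vectors are in $P$, so both
occur. A table of the first kind consists of $s$ and of cells which take their
levels from $s'$ and $t$ only and use both. A table of the second kind has the
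same description with $s$ and $s'$ interchanged. The two kinds contain no
common cell, so a move of degree $\kappa+1$ is needed.
\end{example}

\section{Concluding remarks}
\label{sec:remarks}

We have obtained Markov bases for the common diagonal effect in all
decomposable models, with degrees that do not depend on the dimension or the
size of the table. The moves need not be listed in advance. Each transition
used in the proof of Theorem \ref{thm:main} is a sequence of at most four
swaps through nonnegative tables, and two swaps are enough in Theorem
\ref{thm:diag}. A chain which proposes short random sequences of swaps and
rejects those that change $x_S$ therefore reaches the whole fiber.

Neither hypothesis of Theorem \ref{thm:main} can be dropped. Suppose that a
marginal cell may contain two cells of $S$. In an $I\times I$ table we can
then take $S=\{(i,i),(i,i+1)\}$, with indices modulo $I$. The fiber with unit
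margins and $x_S=I$ consists of two tables, whose difference has degree $I$.
Without decomposability the degree is unbounded even for empty $S$
(\citet{deloera-onn}).

For independent raters the upper bounds of Theorems \ref{thm:diag} and
\ref{thm:several} also hold when the diagonal cells are replaced by diagonal
blocks, as \citet{ogawa-takemura} did for $d=2$. Merge the levels of each
variable which belong to the same block. A move for the merged table permutes
the levels of each variable among the observations involved, so it can be
carried out on the original table with no larger degree. Two tables with the
same margins and the same merged table are connected by exchanging two levels
of one variable within a block, and these exchanges have degree two.

Our bases have the smallest possible maximal degree in the cases of Section
\ref{sec:examples}, but they are not minimal under inclusion. We have not
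determined their minimal subsets, and we do not know whether these models have
Gr\"obner bases of bounded degree.

\end{document}
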